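# Deterministic Fully Dynamic Euclidean $k$-Means with Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euclidean $k$-means on a point set that changes by insertions and deletions. For every $\epsilon\in(0,1)$ and in any dimension, we give a deterministic algorithm with approximation ratio $\mathrm{poly}(1/\epsilon)$, worst-case update time $\tilde O(k^\epsilon)$, and worst-case recourse bounded by an absolute constant. The previous algorithm with this tradeoff between ratio and time [Bhattacharya, Costa, Farokhnejad, Jiang, Jin, Lou; 2025] is randomized, needs an oblivious adversary, and has amortized update time and polylogarithmic amortized recourse.

Our proof has two parts. The first is a deterministic structure for finding heavy balls, which replaces random projections and coresets. The second is a rebuilding procedure under which untouched centers stay robust without being moved. The result also holds for $k$-median.

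## 1 Introduction

Given a multiset $X\subseteq\mathbb R^d$, the $k$-means problem asks for a set $S$ of at most $k$ centers minimizing
$$\mathrm{cost}(X,S)=\sum_{x\in X}\mathrm{dist}(x,S)^z$$
with $z=2$. Taking $z=1$ gives $k$-median. A fully dynamic algorithm keeps such a set explicitly while points enter and leave $X$. It is judged by its approximation ratio, its update time, and its *recourse*, which is the number of centers added or removed in an update.

In general metrics, Bhattacharya, Costa and Farokhnejad [BCF25] obtained a constant ratio with $\tilde O(k)$ amortized update time. Fan [Fan26] recently made their time and recourse bounds worst-case. In Euclidean space, Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou [BCF+25] reduced the amortized update time to $\tilde O(k^\epsilon)$ against an oblivious adversary. Against an adaptive adversary their bound is $2^{O(\epsilon d)}\tilde O(n^\epsilon)$, because they can no longer use dimension reduction or a randomized coreset. They single out this gap as a major challenge.

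We close the gap by removing randomness altogether. We also remove amortization and make the recourse constant. Throughout, $\tilde O(\cdot)$ hides a fixed polynomial in $d$, $1/\epsilon$ and $\log(n\Delta)$, where $n$ bounds $|X|$ and the points lie in $[\Delta]^d$.

**Theorem 1.1.** *For every $\epsilon\in(0,1)$, Euclidean $k$-means and $k$-median admit a deterministic fully dynamic algorithm with approximation ratio $\mathrm{poly}(1/\epsilon)$, worst-case update time $\tilde O(k^\epsilon)$, and worst-case recourse $O(1)$. The recourse bound is independent of $\epsilon,k,n,d$ and $\Delta$.*

| | Space | Ratio | Time | Recourse | Bounds | Model |
|---|---|---|---|---|---|---|
| [BCF25] | metric | $O(1)$ | $\tilde O(k)$ | $O(\log^2\Delta)$ | amortized | randomized |
| [Fan26] | metric | $O(1)$ | $\tilde O(k)$ | $O(\log^3\Delta)$ | worst-case | randomized, adaptive |
| [BCF+25] | $\mathbb R^d$ | $\mathrm{poly}(1/\epsilon)$ | $\tilde O(k^\epsilon)$ | $\tilde O(1)$ | amortized | randomized, oblivious |
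| [BCF+25] | $\mathbb R^d$ | $\mathrm{poly}(1/\epsilon)$ | $2^{O(\epsilon d)}\tilde O(n^\epsilon)$ | $\tilde O(1)$ | amortized | randomized, adaptive |
| Theorem 1.1 | $\mathbb R^d$ | $\mathrm{poly}(1/\epsilon)$ | $\tilde O(k^\epsilon)$ | $O(1)$ | worst-case | deterministic |

The recourse is optimal up to a constant factor. Determinism needs the geometry: in general metrics, no deterministic constant-factor algorithm for $k$-median runs in $\tilde O(nk)$ time, even on a static input [CF25].

We have not optimized the constants or the degree of the polynomial in the ratio. Since we do not reduce the dimension, our running time contains a polynomial in the original $d$, where [BCF+25] pays only for projecting each point. As in [BCF+25], a center need not be a current data point.

### 1.1 Technical Contributions

**Deterministic search forests.** We embed the points explicitly into a Hamming cube and build one decision tree per coordinate. At each depth, the trees read the coordinates in a cyclically shifted order. Every sequence of shifts works for every close pair, so we can choose the shifts greedily to separate far pairs. Stopping at depth about $\log k$ loses only points in sparse regions, and any $O(k)$ centers must pay for those. This gives $k^\epsilon$ in place of $n^\epsilon$.

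The construction draws on several known ideas:

- removing dense clusters in data-dependent hashing [AR15];
- forests designed to serve every query [AB22];
- probing several buckets per query [Pan06];
- ball growing [AP90];
- turning batched updates into worst-case ones [OvL81, NSW17].

The resulting partition plays the role that consistent hashing plays in [BCF+25].

**Robustness without repairs.** Epochs, lazy updates and robust centers come from [FLNS21, BCF25]. In those frameworks, a center must be repaired when its distance to the other centers grows, and this costs logarithmic factors in the recourse. We instead keep the solution in balance: every center owns a ball whose value, in the sense of Mettu and Plaxton [MP03], is comparable to or larger than that of any unserved ball. Balance supplies robustness at the larger scales for free (Lemma 4.3). As a result, an update invalidates only $O(1)$ centers.

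**Failure buys time.** We try to restore balance by changing $O(N)$ centers, doubling $N$ until we succeed. A failure proves that the optimum is comparable for $k-\Omega(N)$ and $k+\Omega(N)$ centers (Lemma 6.4). So the next $\Omega(N)$ updates can be served lazily while the work continues. The constant in $\Omega(N)$ does not depend on the approximation ratio, which is why the recourse does not depend on $\epsilon$. Rebuilding on a frozen snapshot and migrating gradually are also used in [Fan26].

### 1.2 Related Work

Constant worst-case recourse is known for $k$-center [ŁHG+24], also with $\tilde O(k)$ worst-case update time [GS26]. Dupré la Tour and Saulpic [DS24] implement the Mettu–Plaxton greedy algorithm in almost linear time on static Euclidean inputs, using randomized hashing. Deterministic near neighbor structures in high dimension appear in [Ind00, KPP26]. Their polynomial preprocessing time is too large for our purpose.

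## 2 Notations and Preliminaries

**Parameters and assumptions.** As in [BCF+25], the input lies in the grid $[\Delta]^d$. The multiset $X$ starts empty and always has at most $n$ points, and $k\le n$. Fix $z\in\{1,2\}$. All centers and query points are grid points. Restricting centers to the grid changes the optimum by a factor of at most $2^z$.

Let $R=\lceil\sqrt d\rceil\Delta$ and set $\mathrm{dist}(x,\emptyset)=R$. Thus an empty solution can be replaced by any single center at no extra cost.

Section 3 fixes a power of two $\Gamma=\mathrm{poly}(1/\epsilon)$ with $\Gamma\ge2^{10}$. We write $a\lesssim b$ for $a\le\Gamma^{O(1)}b$. A *scale* is a power of two in $[\Gamma^{-30},\Gamma^{30}R]$.

**Notations.** Let $\mu(x,r)$ be the number of points of $X$ in the closed ball $\mathrm{Ball}(x,r)$. The *value* of this ball is $V(x,r)=r^z\mu(x,r)$. For $s\in S$, put $\delta_S(s)=\mathrm{dist}(s,S-s)$. We drop $X$ from the notation when it is clear.

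For $j\ge1$, we use a slightly padded optimum
$$\mathrm{OPT}_j(X)=\zeta+\min_{|S|\le j}\mathrm{cost}(X,S).$$
We will prove a bound $\alpha\cdot\mathrm{OPT}_k$, where $\alpha=\Gamma^{O(1)}$ does not depend on $\zeta$. Set $\zeta=1/(2\alpha)$. Every cost is either $0$ or at least $1$, so this gives ratio $2\alpha$ against the unpadded optimum.

If $X$ and $X'$ differ by at most $u$ updates, then opening a center at each new point gives the lazy-update inequality
$$\mathrm{OPT}_{j+u}(X')\le\mathrm{OPT}_j(X).\tag{1}$$

**Lemma 2.1 (Reassignment).** *Let $Y,Y'$ be center sets, let $a\ge1$, and let $D_o\ge\mathrm{dist}(o,Y')$ for each $o\in Y$. Then*
$$\mathrm{cost}(Y')\le(2a)^z\Big(\mathrm{cost}(Y)+\sum_{o\in Y}V(o,D_o/a)\Big).$$

*Proof.* A point $v$ with nearest center $o\in Y$ has $\mathrm{dist}(v,Y')\le\mathrm{dist}(v,o)+D_o$. This is at most $2D_o$ if $v\in\mathrm{Ball}(o,D_o/a)$, and at most $2a\,\mathrm{dist}(v,o)$ otherwise. ∎

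**Organization.** Section 3 builds the data structure. Section 4 develops the static subroutines, Section 5 describes the algorithm, and Section 6 analyzes it.

## 3 Deterministic Data Structures in High Dimensions

Put $\eta=\eta(X)=\mathrm{OPT}_{10k}(X)/k$. A number $m$ *dominates* $(x,\rho)$ if $\mu(x,\rho)\le2m+\eta/\rho^z$.

**Theorem 3.1.** *For a suitable $\Gamma=\mathrm{poly}(1/\epsilon)$, there is a deterministic structure that stores $X$ and a set $S$ of $O(k)$ centers, some of them marked. It supports insertions, deletions, changes of marks, and the following queries in worst-case time $\tilde O(k^\epsilon)$. Here $\rho\le r$ are scales.*

1. $\mathrm{Near}(q)$ *returns $s\in S-q$ with $\mathrm{dist}(q,s)\le\Gamma\,\mathrm{dist}(q,S-q)$, if $S-q\ne\emptyset$.*
2. $\mathrm{Mass}(q,\rho)$ *returns a number $m\le\mu(q,\Gamma\rho)$ that dominates $(q,\rho)$.*
3. $\mathrm{Heavy}(q,r,\rho)$ *returns $(y,m)$ with $\mathrm{dist}(q,y)\le\Gamma r$ and $m\le\mu(y,\Gamma\rho)$. The number $m$ dominates $(x,\rho)$ for all $x$ within $r$ of $q$.*
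4. $\mathrm{Free}(r,\rho)$ *returns $(y,m)$ with no center within $r$ of $y$ and $m\le\mu(y,\Gamma\rho)$. The number $m$ dominates $(x,\rho)$ for all $x$ with no center within $\Gamma r$.*
5. $\mathrm{Weak}(r,\rho)$ *returns an unmarked center $s$ that has another center within $\Gamma r$, and a number $m$ dominating $(s,\rho)$. Every unmarked center $s'$ with another center within $r$ satisfies $m\le\mu(s',\Gamma\rho)$. The query may return nothing only if no such $s'$ exists.*

*In queries 3 and 4, the point $y$ may be absent when $m=0$.*

The rest of this section proves the theorem.

### 3.1 Search Forests

**Lemma 3.2 (Embedding).** *For a radius $r$ and an integer $J\ge4$, there is an explicit map $\varphi:[\Delta]^d\to\{0,1\}^M$ with the following properties. Points within distance $r$ differ in at most a $2/J$ fraction of the bits. Points at distance at least $2Jr$ differ in more than a $1/32$ fraction. Both $M$ and the evaluation time are $\mathrm{poly}(d,J,\log\Delta,|\log r|)$.*

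*Proof.* Let $v$ range over an explicit 4-wise independent family of $\mathrm{poly}(d)$ sign vectors [ABI86], and let $i$ range over $\{0,\dots,J-1\}$. Define
$$a_{v,i}(x)=\big\lfloor(\langle v,x\rangle/r+i)/J\big\rfloor .$$
Encode each of these integers by a binary code of relative distance at least $1/4$ and polynomial length, such as Reed–Solomon concatenated with Hadamard. Let $\varphi(x)$ be the concatenation of the codewords.

Let $w=x-y$. For fixed $v$, at most $|\langle v,w\rangle|/r+1$ values of $i$ separate $x$ from $y$. The average of $|\langle v,w\rangle|$ is at most $\|w\|$. This proves the first bound.

The second and fourth moments of $\langle v,w\rangle$ are $\|w\|^2$ and at most $3\|w\|^4$. By the Paley–Zygmund inequality, $|\langle v,w\rangle|\ge\|w\|/2$ for at least a $3/16$ fraction of the $v$. If $\|w\|\ge2Jr$, such a $v$ separates the points for every $i$. So at least a $3/64$ fraction of the bits differ. ∎

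**Construction.** Given $p$ points and a depth $\tau$, we build $M$ binary trees indexed by $j\in\mathbb Z_M$. Each root has a *bucket* holding all the points. Distances in the following two steps are relative Hamming distances. For $t=0,\dots,\tau-1$:

1. Consider each bucket at depth $t$. While it is nonempty and its average distance over ordered pairs is at most $1/128$, choose a member whose average distance to the bucket is at most $1/128$. Remove all points within $1/64$ of this *representative*, and store them at the node as a *cell*.
2. Choose one shift $\sigma_t\in\mathbb Z_M$, and split every bucket of tree $j$ by bit $j+\sigma_t$. Take the shift that minimizes $\Phi=\sum|U|^2$, summed over the new buckets $U$ of all trees.

Each removal takes at least half of a bucket, so a node has at most $1+\log_2p$ cells. By Lemma 3.2, cells have Euclidean diameter less than $2Jr$. All averages and all candidate values of $\Phi$ can be computed from the number of ones in each bit of each bucket. The construction therefore takes $\tilde O(p\tau)$ time.

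After step 1, a uniform bit separates more than a $1/128$ fraction of the ordered pairs in each nonempty bucket. Averaging over the shifts shows that $\Phi$ shrinks by a factor of $1-1/128$ per depth. Hence the buckets left at depth $\tau$ satisfy
$$\sum|U|^2\le Mp^2e^{-\tau/128}.\tag{2}$$

**Searching.** A search from $q$ visits all nodes whose root path disagrees with $\varphi(q)$ in at most $4\tau/J$ places. The number of visited nodes per tree and per depth is at most
$$\sum_{i\le4\tau/J}\binom{\tau}{i}\le J^{4\tau/J}.$$
Let $x$ be a stored point within distance $r$ of $q$. At each depth, the trees read every bit exactly once. So on average over the trees, $x$ and $q$ disagree in at most $2\tau/J$ of the bits read. By Markov's inequality,
$$\text{the search visits the node storing }x\text{ in at least half of the trees.}\tag{3}$$

Fix an absolute constant $J_0\ge4$ with $4\ln J_0/J_0\le1/512$.

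**Lemma 3.3 (Sparsification).** *Given $p$ points, a scale $\rho$ and $\xi\in(0,1/2)$, in time $\tilde O(p\log(1/\xi))$ we can choose $(\tilde O(1)/\xi)^{O(1)}$ representatives among them, and assign some of the points to representatives within distance $4J_0\rho$. Every ball of radius $\rho$ contains at most $\xi p$ unassigned points.*

*Proof.* Build the forest with $r=2\rho$, $J=J_0$ and $\tau=\lceil512\ln(M^{3/2}/\xi)\rceil$. It has at most $M2^{\tau}(1+\log_2p)$ cells. Assign each point that lies in some cell to the representative of one such cell.

Suppose a ball of radius $\rho$ contains an unassigned point $q$. By (3), every unassigned point in the ball lies in a depth-$\tau$ bucket visited from $q$. There are at most $Me^{\tau/512}$ such buckets. By (2), each has at most $\sqrt M\,pe^{-\tau/256}$ points. The product is at most $\xi p$. ∎

### 3.2 A Layered Partition

A *site* is an object located at a grid point.

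**Lemma 3.4.** *Fix $r$ and $\epsilon'\in(0,1)$. Suppose at most $W$ sites arrive in $O(\log n)$ layers. On its arrival, each layer can be partitioned into groups so that the following hold, for some $r^+=\mathrm{poly}(1/\epsilon')\,r$.*

1. *Every site $y$ and group $Q$ have a fixed coefficient $\theta(y,Q)\in[0,1]$. It equals $1$ if $y\in Q$, and is at least $1/2$ if $Q$ has a site within $r$ of $y$. It is positive only if all of $Q$ is within $r^+$ of $y$.*
2. *For site weights $w$ that are zero on arrival and may change later, all sums $\sum_y\theta(y,Q)w(y)$ are maintained explicitly.*
3. *For any point $q$, we can compute a list that contains every group with a site within $r$ of $q$, and only groups lying entirely within $r^+$ of $q$.*

*The time is $\tilde O(W^{2\epsilon'})$ per arriving site, weight change or list.*

*Proof.* Take $J=\mathrm{poly}(1/\epsilon')$ with $1024\ln J/J\le\epsilon'$. For a layer of $p$ sites, build a forest of depth $\lceil128\ln(2Mp^2)\rceil$. By (2), every site lies in exactly one cell of each tree.

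A search from $q$ *returns* the visited cells whose representatives are within $(2J+1)r$ of $q$. It takes $\tilde O(W^{\epsilon'})$ time. By (3), it returns the cell of any site within $r$ of $q$ in at least half of the trees.

The *labels* of a site are the cells returned when we search from it in its own layer and in all earlier layers. They include its own $M$ cells. Two sites of one layer are *adjacent* if they share a label, in which case their distance is $O(Jr)$.

*Forming groups.* We work in rounds. A round starts from the graph induced on the ungrouped sites of the layer, and repeats the following until that graph is empty. Grow breadth-first balls $U_0\subseteq U_1\subseteq\cdots$ around a site until $|U_{i+1}|\le W^{\epsilon'}|U_i|$. Make $U_i$ a group, and remove $U_{i+1}$ from the graph.

Growth stops with $i\le1/\epsilon'$, so groups have diameter $O(Jr/\epsilon')$. A round groups at least a $W^{-\epsilon'}$ fraction of the ungrouped sites, so there are $\tilde O(W^{\epsilon'})$ rounds. A round scans the site list of each label only once. Groups formed in the same round share no label, so each label occurs in $\tilde O(W^{\epsilon'})$ groups.

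*Lists and coefficients.* The list of $q$ contains a group if some label occurring in that group is returned by the search from $q$ in the group's own layer. This proves item 3.

If $y$ arrives in a later layer than $Q$, let $\theta(y,Q)$ be $1$ or $0$ according to whether $Q$ is in the list of $y$. Otherwise, let $\theta(y,Q)$ be the fraction of the $M$ cells of $y$ that occur as labels in $Q$. Item 1 follows from (3) and the diameter bound.

Each site has $\tilde O(W^{2\epsilon'})$ nonzero coefficients, which we enumerate through its labels when its weight changes. We also maintain the total weight of every cell. The initial sum of a new group is then $1/M$ times the total weight of its distinct labels. This proves item 2. ∎

### 3.3 Handling Updates in the Worst Case

**Schedule.** Choose $L=O(\log n)$ with $2^L$ at least the maximum number of stored points and centers. For $0\le h\le L$ and each multiple $t$ of $2^h$, we compute a state $\Sigma_h(t)$ that represents the contents after $t$ operations.

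The state $\Sigma_L(t)$ is built from scratch in one batch. For $h<L$, let $t'=2^{h+1}(\lfloor t/2^{h+1}\rfloor-1)$. We obtain $\Sigma_h(t)$ from $\Sigma_{h+1}(t')$ by applying, in one batch, the net effect of the fewer than $2^{h+2}$ operations in between. States with $t'\le0$ are empty.

The work for $\Sigma_h(t)$ is spread over operations $t,\dots,t+2^h-1$. Thus $\Sigma_{h+1}(t')$ is ready when it is needed, and $\Sigma_0(t)$ is ready at the end of operation $t$. Queries use $\Sigma_0(t)$. We keep memory in a balanced tree with path copying, so states can be shared at logarithmic overhead.

Each queried state therefore results from at most $L+1$ batches, of levels $L,\dots,0$. Fewer than $2^{h+2}$ operations follow the batch of level $h$. It suffices to process that batch in time $\tilde O(2^hk^\epsilon)$.

**Compressing the data.** For each scale $\rho$, every data point is *assigned* to a site, *pooled*, or *discarded*. The weight $w_\rho(y)$ counts the current points assigned to site $y$.

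A batch of level $h$ removes its deleted points and puts its inserted points in the pool. It then applies Lemma 3.3 to the pool with $\xi=1/(160k(L+1))$, and makes the representatives new sites. If at least $2^{h+4}$ points remain unassigned, it discards them. Otherwise they stay in the pool. The fewer than $16$ points still pooled after level $0$ get sites of their own. Every newly inserted center also gets its own site.

The pool processed at level $h$ has fewer than $2^{h+5}+2^{h+2}<2^{h+6}$ points.

**Claim 3.5.** *In a queried state, each ball of radius $\rho$ contains at most $\eta/\rho^z$ points discarded at scale $\rho$.*

*Proof.* Suppose level $h$ discards a set. At least $2^{h+4}-2^{h+2}$ of its points survive the later batches. Any $10k$ balls of radius $\rho$ contain at most $10k\xi2^{h+6}\le2^{h+2}$ of them. Hence $\mathrm{OPT}_{10k}\ge2^{h+3}\rho^z$.

One ball therefore contains at most $\xi2^{h+6}\le\eta/((L+1)\rho^z)$ points of this set. Sum over the levels. ∎

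The sites created by one batch, over all scales, form a layer of size $\tilde O(2^h)$. A state has $W=(\tilde O(k))^{O(1)}$ sites in total, with an absolute constant in the exponent. Choose $\epsilon'=\Theta(\epsilon)$ so that $W^{2\epsilon'}=\tilde O(k^\epsilon)$.

For each scale $\rho$, apply Lemma 3.4 to all sites with $r=(8J_0+2)\rho$, and call its groups *$\rho$-groups*. Maintain
$$m(Q)=\sum_y\theta(y,Q)w_\rho(y),\qquad c(Q)=\sum_{s\in S}\theta(s,Q).$$
A batch then takes $\tilde O(2^hk^\epsilon)$ time, as required.

Let $\gamma=\mathrm{poly}(1/\epsilon)$ be a power of two with $\gamma\rho\ge2\max(r,r^+)$. The $\rho$-groups have two properties.

- **(G1)** For each site $y\in Q$, we have $m(Q)\le\mu(y,\gamma\rho)$, and $m(Q)$ dominates $(y,\rho)$.
- **(G2)** If $\mu(x,\rho)>\eta/\rho^z$, some group $Q$ lies within $2\gamma\rho$ of $x$ and has $m(Q)$ dominating $(x,\rho)$.

Property (G1) follows from Claim 3.5 and Lemma 3.4, since assigned points move by at most $4J_0\rho$. For (G2), the ball contains an assigned point, and we let $Q$ be the group of its site. The sites of all assigned points in the ball are within $r$ of that site, so each has coefficient at least $1/2$.

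### 3.4 Answering Queries

Each group $Q$ has a fixed site $y_Q$. If $Q$ contains unmarked centers, it also designates one of them as $s_Q$.

For each pair of scales $\rho\le\hat\rho$, every $\hat\rho$-group keeps two heaps of $\rho$-groups $Q$, keyed by $m(Q)$. A max-heap holds those whose $y_Q$ it contains, and a min-heap holds those whose $s_Q$ it contains. A global heap collects the maxima of the $\hat\rho$-groups with $c=0$. Another collects the minima of those with $c>1$. Each change of a sum, center or mark causes $\tilde O(1)$ heap operations.

Set $\Gamma=\max(2^{10},8\gamma^2)$, and extend the internal range of scales by a factor of $4\gamma$.

- **Near.** Find the smallest scale $\rho\ge1$ at which the list of $q$ has a group containing a center other than $q$, and return that center. We have $\rho<2\,\mathrm{dist}(q,S-q)$, and the center is within $\gamma\rho$ of $q$.
- **Heavy.** Take $\hat\rho=4\gamma r$, and return the best pair $(y_Q,m(Q))$ in the max-heaps of the list of $q$. For $x$ within $r$ of $q$, the group from (G2) is a candidate. The returned site is within $4\gamma^2r$ of $q$.
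- **Mass.** Return the number from $\mathrm{Heavy}(q,\rho,\rho)$. It is at most $\mu(q,(4\gamma^2+\gamma)\rho)$.
- **Free.** Take $\hat\rho=r$ and return the global maximum. Since $c=0$, no center is within $r$ of the returned site. If no center is within $\Gamma r$ of $x$, the group from (G2) is a candidate.
- **Weak.** Take $\hat\rho=4\gamma r$ and return the global minimum $(s_Q,m(Q))$. The center $s_Q$ contributes exactly $1$ to $c$, so another center lies within $\Gamma r$. Conversely, let an unmarked $s'\in Q'$ have another center within $r$. Then $s_{Q'}$ has another center within $\max(r,\gamma\rho)\le\hat\rho$, so $Q'$ is a candidate.

Heavy and Free return $m=0$ if they have no candidate. The remaining guarantees are (G1). This proves Theorem 3.1. ∎

## 4 Robust Centers and Main Subroutines

In this section $X$ is fixed, $f>0$, and $A=\Gamma^{22}$. Every center $s$ carries an *error* $\eta_s\ge\eta$, which is used only in the analysis. A newly created center has $\eta_s=\eta$.

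### 4.1 Certified Solutions

For $x\ne s$ and $D=\mathrm{dist}(s,x)$, define
$$\mathrm{pay}(s,x)=\mathrm{cost}\big(X\cap\mathrm{Ball}(s,\Gamma^3D),\{x\}\big).$$

**Definition 4.1.**

- A center $s$ is *robust against* $x$ if $V(x,D/A)\le100(\mathrm{pay}(s,x)+\eta_s)$.
- It is *$f$-safe* if, for every $x\ne s$, it is robust against $x$ or $\mathrm{pay}(s,x)\ge f$.
- A set $Z$ is *$f$-certified* if every $s\in Z$ is $f$-safe and has a radius $\varrho_s$ with $V(s,\varrho_s)\ge f$ and $\mathrm{dist}(s,s')\ge\Gamma^5\varrho_s$ for all $s'\in Z-s$.
- A set $S$ is *$f$-covering with error $\eta'$* if $V(x,\mathrm{dist}(x,S)/A)\le4f+\eta'$ for all $x$.

Certification is preserved by taking subsets and by decreasing $f$.

**Lemma 4.2.** *Let $Z$ be $f$-certified with errors at most $\mathrm{OPT}_{9k}/k$, and let $\max(1,|Z|)\le j\le9k$.*

*(a) There is a set $O'$ with $|O'|\le2(j-|Z|)+2\,\mathrm{OPT}_j/f$ and $\mathrm{cost}(Z\cup O')\lesssim\mathrm{OPT}_j$.*

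*(b) If $S\supseteq Z$ is $f$-covering with error at most $\mathrm{OPT}_{9k}/k$, then $\mathrm{cost}(S)\lesssim\mathrm{OPT}_j+(j-|Z|)f$.*

*Proof.* Let $O$ be a nonempty optimal solution with at most $j$ centers. The *vicinity* of $s\in Z$ is the open ball of radius $\Gamma^5\varrho_s/2$ around it. Vicinities are disjoint.

Call $s$ *crowded* if its vicinity contains at least two centers of $O$. Otherwise, call it *paying* if the points in its vicinity cost at least $f$ under $O$, and *good* if they do not. Let $h,p,g$ count these three kinds. Then $p\le\mathrm{OPT}_j/f$.

Let $s$ be good. Since $V(s,\varrho_s)\ge f$, some $o\in O$ is at distance $D\le2\varrho_s$ from $s$. It is the only center of $O$ in the vicinity, and we call it the *partner* of $s$. Every point of $\mathrm{Ball}(s,\Gamma^3D)$ lies in the vicinity and has $o$ as its nearest center in $O$. So if $o\ne s$, then $\mathrm{pay}(s,o)$ is part of the cost of $O$ in the vicinity and is less than $f$. Hence $s$ is robust against $o$.

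Let $O'$ be $O$ without the partners. Lemma 2.1 with $a=A$ gives
$$\mathrm{cost}(Z\cup O')\lesssim\mathrm{cost}(O)+\sum_{s\text{ good}}\eta_s\lesssim\mathrm{OPT}_j .$$
From $|Z|=h+p+g$ and $|O|\ge2h+g$, we get $|O'|=|O|-g\le2(|O|-|Z|)+2p$. This proves (a).

For (b), apply Lemma 2.1 with $Y=Z\cup O'$, $Y'=S$, $D_o=\mathrm{dist}(o,S)$ and $a=A$. Each point of $O'$ contributes at most $4f+\mathrm{OPT}_{9k}/k$ to the sum. Now use (a) and $|O'|\le9k$. ∎

**Lemma 4.3 (Balance gives robustness).** *Let $T$ be $f$-certified and $f$-covering with error $\eta$. Then each $s\in T$ is robust against every $x\ne s$ within $\delta_T(s)/2$ of it.*

*Proof.* For such an $x$, we have $\mathrm{dist}(x,T)=\mathrm{dist}(x,s)=D$, so $V(x,D/A)\le4f+\eta$. If $\mathrm{pay}(s,x)\ge f$, this gives robustness. Otherwise safety does. ∎

The conclusion does not mention $f$ and keeps the constant $100$. We can therefore apply the lemma in every epoch without accumulating any loss.

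### 4.2 Creating a Safe Center

An *$f$-anchor* is a pair $(y,\rho_0)$, where $\rho_0\le R$ is a scale and $\rho_0^z\mu(y,\Gamma\rho_0)\ge f$.

The procedure $\mathrm{Descend}(y,\rho_0)$ starts at $q=y$. For $\rho=\rho_0,\rho_0/2,\dots$, as long as $\rho\ge1/(8\Gamma^2)$, it computes
$$(y',m)=\mathrm{Heavy}(q,4\Gamma\rho,\rho),\qquad m'=\mathrm{Mass}(q,32\Gamma^2\rho),$$
and moves $q$ to $y'$ if $m>m'/4$. It returns the final position $s$.

**Lemma 4.4.** *For an $f$-anchor, the returned point $s$ is $f$-safe and lies within $8\Gamma^2\rho_0$ of $y$.*

*Proof.* Step $\rho$ moves $q$ by at most $4\Gamma^2\rho$. So $\mathrm{dist}(q,s)$ is at most $8\Gamma^2\rho$ before this step and at most $4\Gamma^2\rho$ after it.

Fix $x\ne s$ and put $D=\mathrm{dist}(s,x)\ge1$. First suppose that $D>2\Gamma\rho_0$ and $\mathrm{dist}(x,y)>4\Gamma\rho_0$. Then $\mathrm{Ball}(y,\Gamma\rho_0)$ lies in $\mathrm{Ball}(s,\Gamma^3D)$ and is at distance at least $\rho_0$ from $x$. Hence $\mathrm{pay}(s,x)\ge f$.

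In the remaining cases we prove robustness. Suppose it fails, and let $w=\mu(x,D/A)$. Then fewer than $w/100$ points of $\mathrm{Ball}(s,\Gamma^3D)$ lie outside $\mathrm{Ball}(x,D/A)$. Also $\eta/\rho^z<w/100$ for all $\rho\ge D/A$.

Let $\rho^-$ be the largest power of two that is at most $D/(8\Gamma^2)$. Define $\rho^+$ by cases.

- **Case 1:** $D\le2\Gamma\rho_0$. Let $\rho^+$ be the smallest power of two that is at least $D/(2\Gamma)$.
- **Case 2:** $D>2\Gamma\rho_0$ and $\mathrm{dist}(x,y)\le4\Gamma\rho_0$. Let $\rho^+=\rho_0$. Here $D<16\Gamma^2\rho_0$.

In both cases $1/(8\Gamma^2)\le\rho^-\le\rho^+\le\rho_0$ and $\rho^+<D/\Gamma$.

Consider a step $\rho\in[\rho^-,\rho^+]$. We have $D/A\le\rho$ and $\mathrm{dist}(q,x)\le24\Gamma^2\rho$, so
$$\mathrm{Ball}(x,D/A)\subseteq\mathrm{Ball}(q,32\Gamma^2\rho)\subseteq\mathrm{Ball}(q,32\Gamma^3\rho)\subseteq\mathrm{Ball}(s,\Gamma^3D).$$
It follows that $0.49w\le m'\le1.01w$. This has two consequences.

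(i) If $\mathrm{dist}(q,x)\le4\Gamma\rho$, then $m\ge0.49w$, and the step moves.

(ii) If the step moves, then $\mu(y',\Gamma\rho)\ge m>w/100$. The ball $\mathrm{Ball}(y',\Gamma\rho)$ lies in $\mathrm{Ball}(s,\Gamma^3D)$, so it meets $\mathrm{Ball}(x,D/A)$. Thus $\mathrm{dist}(y',x)\le2\Gamma\rho$.

By (i) and (ii), once a step in this range moves, all later steps in the range move.

Some step in the range does move. In Case 2 the first one does, by (i). In Case 1, if none moved, then $q$ would be within $4\Gamma^2\rho^-\le D/2$ of $s$ at step $\rho^+$, and (i) would apply there.

So step $\rho^-$ moves. Then $D\le2\Gamma\rho^-+4\Gamma^2\rho^-<D$, a contradiction. ∎

### 4.3 Extending a Certified Set

The procedure $\mathrm{Extend}(Z,f,N)$ has three steps.

1. Start with center set $Z$. For each scale $\rho\in[1/A,R]$ in increasing order, call $\mathrm{Free}(\Gamma^{12}\rho,\rho)$ repeatedly. While it returns $(y,m)$ with $\rho^zm\ge f$, record the anchor $(y,\rho)$ and add $y$ as a center. *Abort* once $20N$ anchors are recorded.
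2. Replace each anchor by the output of Descend. These are the *new* centers.
3. If $Z\ne\emptyset$, do the following for each new center $t$. Let $s=\mathrm{Near}(t)$ with respect to $Z$, and let $\rho'$ be the largest power of two that is at most $\mathrm{dist}(s,t)/\Gamma^6$. *Evict* $s$ if $(\rho')^z\,\mathrm{Mass}(s,\rho')<f$.

The result $F_f$ consists of the new centers and the centers of $Z$ that were not evicted. The procedure uses $\tilde O(N)$ operations. There are no more evictions than anchors, so $|F_f|\ge|Z|$.

Scales are processed in increasing order. Hence the following hold even if the procedure aborts.

- **(A1)** The open balls of radius $\Gamma^{12}\rho/2$ around the anchors $(y,\rho)$ are disjoint and avoid $Z$.
- **(A2)** A center set that avoids $\mathrm{Ball}(y,2\Gamma\rho)$ pays at least $f$ for the points of $\mathrm{Ball}(y,\Gamma\rho)$.

**Lemma 4.5.** *Let $Z$ be $f$-certified, with $\mathrm{dist}(s,s')\ge\Gamma^7\varrho_s$ for all distinct $s,s'\in Z$. If Extend does not abort, then:*

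*(a) $F_f$ is $f$-certified.*

*(b) If $\rho\in[1/A,R]$ is a scale and $V(x,\rho)>2f+\eta$, then $F_f$ has a center within $\Gamma^{20}\rho$ of $x$.*

*Proof.* (a) A new center coming from $(y,\rho)$ is safe by Lemma 4.4. Give it radius $9\Gamma^2\rho$. The ball of this radius contains $\mathrm{Ball}(y,\Gamma\rho)$, and the separation condition follows from (A1).

A surviving $s\in Z$ keeps its radius unless its nearest new center $t$ is closer than $\Gamma^5\varrho_s$. In that case $\mathrm{Near}(t)$ is closer than $(1+\Gamma)\Gamma^5\varrho_s<\Gamma^7\varrho_s$ to $s$, so it equals $s$. Since $s$ was not evicted, $V(s,\Gamma\rho')\ge f$. The radius $\Gamma\rho'\le\mathrm{dist}(s,t)/\Gamma^5$ therefore works.

(b) The last call to Free at scale $\rho$ returned $\rho^zm<f$, so $m$ does not dominate $(x,\rho)$. Thus some center present at that time is within $\Gamma^{13}\rho$ of $x$. If it is an anchor, it later moves by at most $8\Gamma^2\rho$. If it is a surviving center of $Z$, we are also done.

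Otherwise it is some $s\in Z$ evicted by a new center $t$, and $V(s,\rho')<2f+\eta$. This forces $\rho'<2\Gamma^{13}\rho$, since otherwise $V(s,\rho')\ge V(x,\rho)$. Hence $\mathrm{dist}(s,t)<4\Gamma^{19}\rho$, and $t$ is within $\Gamma^{20}\rho$ of $x$. ∎

### 4.4 Moving Between Solutions

**Lemma 4.6 (Migration).** *A center set $B$ can be turned into a set $T$ with $O(|B\oplus T|)$ operations and steps, each step changing at most two centers. Every intermediate set has size at most $\max(|B|,|T|)$ and cost $\lesssim\mathrm{cost}(B)+\mathrm{cost}(T)$.*

*Proof.* If either set is empty, add or remove centers one at a time. Otherwise, for $t\in T$, let $\pi(t)=t$ if $t\in B$, and let $\pi(t)=\mathrm{Near}(t)$ with respect to $B$ if not.

First delete the centers of $B\setminus\pi(T)$ one at a time. Then reset $\pi(t):=t$ for one $t\in T\setminus B$ at a time, always keeping the set $\pi(T)$. The size bound is immediate.

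For each $t\in T$, every intermediate set contains $t$ or its original image. A point $v$ whose nearest center in $T$ is $t$ thus has a center within $(1+\Gamma)\,\mathrm{dist}(v,T)+\Gamma\,\mathrm{dist}(v,B)$. ∎

## 5 Our Dynamic Algorithm

The algorithm runs in *epochs*. An epoch begins just after an update and freezes the current data as its *snapshot* $X$. Later updates are buffered until the next epoch. The published solution is $B\cup I$, where $B$ is a *base* controlled by the epoch and $I$ holds the points inserted since the snapshot.

An epoch ends with a set $T$, a threshold $f$ and an integer $\lambda\ge0$. The centers of $T$ are kept in a queue in order of creation.

**Invariant 1.** *The epoch ends at most $\lambda$ updates after its snapshot $X$. With respect to $X$, the set $T$ is $f$-certified and $f$-covering with error $\eta(X)$. The number $e=k-2\lambda-|T|$ is nonnegative and satisfies*
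$$ef\lesssim\mathrm{OPT}_{k-2\lambda+e}(X).\tag{4}$$

A superscript minus refers to the previous epoch. Initially $X^-=T^-=\emptyset$, $f^-=\zeta/k$ and $\lambda^-=0$.

### 5.1 Starting an Epoch

Put $u=\lambda^-+1$. The snapshots $X^-$ and $X$ differ by at most $u$ updates, and we feed these to the data structure. Let $S$ be $T^-$ together with the points inserted by these updates. The initial base is $B=S$, which is the previously published set plus at most one point.

The following centers of $S$ are *dirty*:

- those located at an updated point;
- $\mathrm{Near}(p)$ with respect to $T^-$, for each updated point $p$;
- the first $u$ centers in the queue of $T^-$, or all of them if there are fewer.

There are at most $3u$ dirty centers. The other centers form the *clean* set $C\subseteq T^-$.

### 5.2 Trials

We run trials with $N=N_0,2N_0,4N_0,\dots$, where $N_0=10^4u$, until one succeeds. Every trial starts from the same set $S$. Trial $N$ uses
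$$\lambda=\lambda(N)=\lfloor N/10^6\rfloor,\qquad k'=k-2\lambda .$$

**Step 1: Choosing the centers to retain.** If $N\ge k/4$, set $Z=\emptyset$ and $f_0=2nR^z$, and go to Step 2. Otherwise, *fail* if $|S|\le k-N$.

In the remaining case there are at least $N$ clean centers. Mark the dirty centers and repeat the following $N$ times. Call $\mathrm{Weak}(\Gamma^9\rho,\rho)$ for all scales $\rho$ with $1\le\Gamma^9\rho\le2R$, take the answer with the smallest *key* $\rho^zm$, and mark its center.

These $N$ centers are *weak*. Let $f_0$ be their largest key, and let $Z$ be the set of unmarked centers. *Fail* if $f_0=0$.

**Step 2: Finding a threshold.** Run $\mathrm{Extend}(Z,f,N)$ for $f=f_0,f_0/2,\dots$. Say that $f$ *fits* if the call does not abort and $|F_f|\le k'$. If $f_0$ does not fit, *fail*.

Otherwise the trial *succeeds*. Continue until the first of the following events.

- **(a)** A threshold $f\le\zeta/k$ fits. Take $T=F_f$ with threshold $f$.
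- **(b)** The call for $f$ aborts. Take $T=F_{2f}$ with threshold $2f$.
- **(c)** The call for $f$ returns $|F_f|>k'$. Map $F_{2f}$ into $F_f$ by fixing common points and applying Near to the others. Let $T\subseteq F_f$ have exactly $k'$ elements and contain the image. Its threshold is $f$.

Centers of $Z\cap T$ keep their order in the queue, and new centers are appended. Dirty centers leave the queue.

**Step 3: Thinning after a failure.** If $|S|\le k-N$, put $S'=S$. Otherwise, start from $S$ and scan the weak centers. When the scanned center $s$ is not *pinned*, pin $\mathrm{Near}(s)$ in the current set and delete $s$. Call the result $S'$.

**Step 4: Migrating.** Use Lemma 4.6 to move the base to $T$ after a success, or to $S'$ after a failure. A success ends the epoch, and the next epoch begins at the next update.

A trial with $N\ge k/4$ succeeds, because $F_{f_0}=\emptyset$. (Lemma 6.5 will show $k'\ge1$.) Every trial that reaches Step 2 has
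$$k-|Z|\le4N.\tag{5}$$

### 5.3 Scheduling

Every center set used in trial $N$ differs from $S$ in $O(N)$ points, and we store it by this difference. It can thus be loaded into the data structure, or unloaded, with $O(N)$ operations. In event (c), the centers to omit lie in $F_f\setminus F_{2f}$, which also has size $O(N)$. Step 2 tries $\tilde O(1)$ thresholds.

So trial $N$, including the start of the epoch when $N=N_0$, uses $\tilde O(N)$ operations and makes $O(N)$ changes to the base. The latter constant is absolute. Cut this work into at most $N/2$ *ticks*, each with $\tilde O(1)$ operations and $O(1)$ migration steps.

At every update, including the one that opens the epoch, we run $10^6$ ticks or stop when the epoch ends. Trials $N_0,\dots,N$ take fewer than $N$ ticks in total. Hence
$$\text{trial }N\text{ ends at most }\lambda(N)\text{ updates after the snapshot.}\tag{6}$$
In particular, a trial with $\lambda(N)=0$ ends before the opening update publishes its solution.

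## 6 Analysis of Our Algorithm: Proof of Theorem 1.1

We argue by induction over epochs and trials. Assume Invariant 1 for the previous epoch. Assume also that $10\lambda<k$ for the previous epoch and for the current trial; Lemma 6.5 derives this from the preceding trials. In particular, $u\le k$ and $k'\ge1$. Optima refer to the current snapshot $X$ unless stated otherwise.

### 6.1 What Survives from the Previous Epoch

Define $\eta_s$ as the maximum of $\eta(X')$ over all snapshots $X'$ from the creation of $s$ to the present. Increasing an error preserves robustness.

**Lemma 6.1.**

*(a) Every clean center has $\eta_s\le\mathrm{OPT}_{9k}/k$.*

*(b) Let $Z'\subseteq C$. If each $s\in Z'$ has a radius $\varrho_s\le\delta_{T^-}(s)/\Gamma^5$ with $V(s,\varrho_s)\ge f$, then $Z'$ is $f$-certified.*

*(c) The set $C$ is $f^-$-certified with radii $\varrho_s\le\delta_S(s)/4$. The set $S$ is $f^-$-covering with error at most $\mathrm{OPT}_{9k}/k$.*

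*Proof.* (a) A clean center has been clean in every epoch after the one that created it. Each of these epochs makes $u$ centers ahead of it in the queue dirty and then drops them, for that epoch's value of $u$. These values therefore sum to less than $k$. So all relevant snapshots are within $k$ updates of $X$, and (1) applies.

(b) Let $s$ be clean and let $p$ be an updated point. Both $p$ and $s'=\mathrm{Near}(p)$ differ from $s$. Hence
$$\delta_{T^-}(s)\le\mathrm{dist}(s,s')\le(1+\Gamma)\,\mathrm{dist}(s,p).\tag{7}$$
Thus $X$ and $X^-$ agree on $\mathrm{Ball}(s,\delta_{T^-}(s)/(2\Gamma))$.

Take $x\ne s$ at distance $D$ from $s$. If $D\ge2\varrho_s$, the points of $\mathrm{Ball}(s,\varrho_s)$ give $\mathrm{pay}(s,x)\ge f$. If $D<2\varrho_s$, then $s$ was robust against $x$ in $X^-$, by Lemma 4.3. Robustness depends only on the points in $\mathrm{Ball}(s,\Gamma^3D)$, and these have not changed. So $s$ is $f$-safe. The separation condition holds because $Z'\subseteq T^-$.

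(c) The balls with the old radii are unchanged, so (b) applies to them. By (7), $\delta_{T^-}(s)\le2\Gamma\delta_S(s)$, which gives the bound on the radii.

For $x\notin S$, the ball $\mathrm{Ball}(x,\mathrm{dist}(x,S)/A)$ contains no newly inserted point and lies inside $\mathrm{Ball}(x,\mathrm{dist}(x,T^-)/A)$. So its value is at most $4f^-+\eta(X^-)$. Finally, $\eta(X^-)\le\mathrm{OPT}_{9k}/k$ by (1). ∎

Suppose Step 1 selects weak centers. A center selected at scale $\rho$ has $\delta_S(s)\le\Gamma^{10}\rho$. Therefore
$$V\big(s,\delta_S(s)/\Gamma^{10}\big)\le2f_0+\eta\qquad\text{for every weak }s.\tag{8}$$

For $s\in Z$, consider the scale with $\delta_S(s)\le\Gamma^9\rho<2\delta_S(s)$. Since $s$ is never marked, every selected key is at most $\rho^z\mu(s,\Gamma\rho)$. Thus $V(s,\delta_S(s)/\Gamma^7)\ge f_0$. By Lemma 6.1(b), the set $Z$ meets the hypothesis of Lemma 4.5 for every $f\le f_0$.

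### 6.2 Successful Trials

**Lemma 6.2.** *A successful trial establishes Invariant 1, and $\mathrm{cost}(T)\lesssim\mathrm{OPT}_{k'}$.*

*Proof.* The bound on the length of the epoch is (6). Certification follows from Lemma 4.5(a).

*Covering.* Let $\bar f$ be the threshold of $T$. Let $D=\mathrm{dist}(x,T)>0$, and take the scale $\rho\in[D/A,2D/A)$. Suppose that $V(x,\rho)>4\bar f+\eta$.

In events (a) and (b), Lemma 4.5(b) gives $D\le\Gamma^{20}\rho$. In event (c), both $F_{2f}$ and $F_f$ have a center within $\Gamma^{20}\rho$ of $x$. The image of the former is then within $3\Gamma^{21}\rho$ of $x$. In all cases $D\le3\Gamma^{21}\rho<D$, a contradiction.

*Inequality (4).* In event (a), $e\bar f\le\zeta$. In event (c), $e=0$.

In event (b), $|T|\ge|Z|$, so $e\le4N$ by (5). Apply Lemma 4.2(a) to $Z$ with threshold $f$ and $j=k'+e\le2k$. It gives a set $O'$ with $|O'|\le16N+2\,\mathrm{OPT}_j/f$. By (A1) and (A2), the $20N$ anchors give
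$$(20N-|O'|)f\le\mathrm{cost}(Z\cup O')\lesssim\mathrm{OPT}_j .$$
Hence $Nf\lesssim\mathrm{OPT}_j$, which proves (4).

Finally, Lemma 4.2(b) gives $\mathrm{cost}(T)\lesssim\mathrm{OPT}_{k'}+e\bar f\lesssim\mathrm{OPT}_{k'}$. ∎

This proof does not use (4) for the previous epoch. So the hidden factor in (4) is the same in every epoch.

### 6.3 Failed Trials

**Claim 6.3.** *Suppose trial $N$ fails and $|S|>k-N$. Then every set $O'$ with $|O'|\le N/8$ satisfies*
$$N(f_0+f^-)\lesssim\mathrm{cost}(S\cup O')+k\eta .$$

*Proof.* A failed trial has $N<k/4$. We first bound $Nf_0$, and we may assume $f_0>\eta$.

Let $a$ be the number of dirty centers. We have $|S|\le k-2\lambda^-+u\le k+1$. Since $f_0$ does not fit, and by (5), the number of its anchors is at least
$$k'-|Z|\ge N+a-2\lambda-1 .$$

Call an anchor $(y,\rho)$ *served* if some $s\in S$ is within $2\Gamma\rho$ of $y$. Suppose that this $s$ is weak and is the only center of $S$ in the ball from (A1). Then $\delta_S(s)\ge\Gamma^{12}\rho/4$, so
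$$V\big(s,\delta_S(s)/\Gamma^{10}\big)\ge V(s,3\Gamma\rho)\ge3f_0>2f_0+\eta .$$
This contradicts (8).

So the ball from (A1) around a served anchor contains a dirty center or two weak centers. At most $a+N/2$ anchors are therefore served, and at least $N/4$ are not. The balls of at least $N/8$ unserved anchors also avoid $O'$. By (A2), $Nf_0\le8\,\mathrm{cost}(S\cup O')$.

We now bound $Nf^-$. The open balls of radius $\delta_S(s)/2$ around the weak centers are disjoint, and at least $N/2$ of them avoid $O'$. For such a center $s$, write $\delta=\delta_S(s)$. Lemma 6.1(c) gives
$$f^-\le V(s,\delta/4)\le\Gamma^{10z}\Big(V(s,\delta/\Gamma^{10})+\mathrm{cost}\big(X\cap\mathrm{Ball}(s,\delta/4),\{s\}\big)\Big).$$
The last term is the cost of these points under $S\cup O'$. Sum over these centers, and use (8) and the bound on $Nf_0$. ∎

**Lemma 6.4.** *Suppose trial $N$ fails, and put $\ell=N/1000$. Then $|S'|\le k-N/4$ and $\mathrm{cost}(S')\lesssim\mathrm{OPT}_{k+\ell}$.*

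*Proof.* We have $u\le\ell/10$ and $|C|\ge k-e^--5u$. We first show that
$$(\ell+e^-)f^-\lesssim\mathrm{OPT}_{k+\ell}.\tag{9}$$

**Case 1: $e^-\ge2\ell$.** By (4) and (1),
$$e^-f^-\lesssim\mathrm{OPT}_{k-2\lambda^-+e^-}(X^-)\le\mathrm{OPT}_{k-3u+e^-}(X)\le\mathrm{OPT}_{k+\ell}(X).$$

**Case 2: $e^-<2\ell$.** Then $|S|>k-N$. Apply Lemma 4.2(a) to $C$ with threshold $f^-$ and $j=k+\ell$. We obtain $O'$ with
$$|O'|\le7\ell+2\,\mathrm{OPT}_{k+\ell}/f^-,\qquad\mathrm{cost}(S\cup O')\lesssim\mathrm{OPT}_{k+\ell}.$$
If $2\,\mathrm{OPT}_{k+\ell}/f^-\ge\ell$, then (9) holds. Otherwise $|O'|\le8\ell\le N/8$. Claim 6.3 then gives (9), because $k\eta\le\mathrm{OPT}_{k+\ell}$.

Lemmas 4.2(b) and 6.1(c), together with (9), now yield
$$\mathrm{cost}(S)\lesssim\mathrm{OPT}_{k+\ell}+(\ell+e^-+5u)f^-\lesssim\mathrm{OPT}_{k+\ell}.$$
This finishes the proof if $|S|\le k-N$.

Otherwise, Step 3 deletes at least $N/2$ centers, since each deletion pins only one center. So $|S'|\le k+1-N/2\le k-N/4$.

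Let $s$ be a deleted center, and let $g$ be its nearest neighbor in $S$. When $s$ is deleted, either $g$ is still present, or $g$ was deleted earlier and pinned a center within $\Gamma\delta_S(s)$ of itself. That pinned center is not $s$, and it is still present. In both cases $s$ pins a center within $\Gamma(1+\Gamma)\delta_S(s)\le2\Gamma^2\delta_S(s)$, and this center stays in $S'$.

Apply Lemma 2.1 with $a=2\Gamma^{12}$, taking $D_s=2\Gamma^2\delta_S(s)$ for deleted centers and $D_s=0$ for the others. By (8), and by Claim 6.3 with $O'=\emptyset$,
$$\mathrm{cost}(S')\lesssim\mathrm{cost}(S)+N(f_0+\eta)\lesssim\mathrm{cost}(S)+k\eta\lesssim\mathrm{OPT}_{k+\ell}.\qquad∎$$

### 6.4 Feasibility and Approximation Ratio

Lemma 6.4 provides a fixed $\beta=\Gamma^{O(1)}$ such that every failure implies $\mathrm{OPT}_{k-\ell}\le\beta\,\mathrm{OPT}_{k+\ell}$. Call a data set *$\ell$-stable* if $\ell<k$ and this inequality holds.

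Every data set is $0$-stable, and stability is preserved when $\ell$ decreases. By (1), applying $u\le\ell$ updates to an $\ell$-stable set leaves it $(\ell-u)$-stable, with the same $\beta$.

**Lemma 6.5.** *When trial $N$ starts, $X$ is $10\lambda$-stable, where $\lambda=\lambda(N)$. If $\lambda\ge1$, then at that time $|B|\le k-\lambda$ and $\mathrm{cost}(B)\lesssim\mathrm{OPT}_{k+\lambda}$.*

*Proof.* If $N>N_0$, then trial $N/2$ failed and $B$ is its set $S'$. All claims follow from Lemma 6.4, since $10\lambda\le N/2000$.

Now let $N=N_0$, so that $\lambda=\lfloor u/100\rfloor$. We may assume $u\ge100$. By induction, $X^-$ is $10\lambda^-$-stable. Hence $X$ is $(10\lambda^--u)$-stable, and $10\lambda^--u=9u-10\ge10\lambda$.

The base is $S$, whose size is at most $k+2-u\le k-\lambda$. By Lemma 6.2 for the previous epoch, stability and (1),
$$\mathrm{cost}(X,S)\le\mathrm{cost}(X^-,T^-)\lesssim\mathrm{OPT}_{k-2\lambda^-}(X^-)\le\beta\,\mathrm{OPT}_{k+10\lambda^-}(X^-)\le\beta\,\mathrm{OPT}_{k+\lambda}(X).\qquad∎$$

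Consider the end of any update, and let $X_{\mathrm{now}}$ be the current data. Let $N$ be the trial in progress, or the successful trial if the epoch has just ended. Put $\lambda=\lambda(N)$. By (6), at most $\lambda$ updates have arrived since the snapshot.

If $\lambda=0$, the epoch has ended and $X_{\mathrm{now}}=X$. The published set is $T$. It has at most $k$ centers and cost $\lesssim\mathrm{OPT}_k$, by Lemma 6.2.

Suppose $\lambda\ge1$. We claim that the starting base and the target of the trial both have size at most $k-\lambda$ and cost $\lesssim\mathrm{OPT}_{k+\lambda}(X)$. For the starting base this is Lemma 6.5. For a target $S'$ it is Lemma 6.4. For a target $T$ it follows from Lemma 6.2 and stability.

By Lemma 4.6, the same bounds hold for the current base. Therefore $|B\cup I|\le k$, and by (1),
$$\mathrm{cost}(X_{\mathrm{now}},B\cup I)\le\mathrm{cost}(X,B)\lesssim\mathrm{OPT}_{k+\lambda}(X)\le\mathrm{OPT}_k(X_{\mathrm{now}}).$$
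No hidden factor depends on $\zeta$ or on the number of epochs. The ratio is thus $\Gamma^{O(1)}=\mathrm{poly}(1/\epsilon)$.

### 6.5 Recourse and Update Time

An update adds at most one point to the published set directly, and then runs at most $10^6$ ticks. Each tick changes $O(1)$ centers. The worst-case recourse is therefore an absolute constant.

Since $u\le k$ and a trial with $N\ge k/4$ succeeds, we always have $N=O(k)$. So the data structure holds $O(k)$ centers, and Theorem 3.1 applies. Each tick makes $\tilde O(1)$ operations, each taking $\tilde O(k^\epsilon)$ time in the worst case. No step uses randomness. This proves Theorem 1.1. ∎
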